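# A short proof of global convergence for two-channel information-theoretic ICA with cubic nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cheung and Xu that natural gradient ICA with cubic nonlinearity separates two globally sub-Gaussian sources and converges to a spurious solution for two globally super-Gaussian sources. In polar coordinates the cost function is convex and symmetric in the angle between the rows of the mixing–demixing product. This yields all sixteen equilibrium points and their stability from a diagonal Hessian. The sources are independent, with zero means and finite non-zero fourth moments, and the learning rates have infinite sum. For the averaged algorithm with small rates, the conclusion holds from almost every initial point. For the on-line algorithm with i.i.d. samples and suitably small decreasing rates, it holds with arbitrarily high probability from almost every initial point, and from every non-singular one if the sources have densities. Examples show that the theorem is false if read without qualification.

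*Keywords:* Independent component analysis; Natural gradient; Cubic nonlinearity; Global convergence; Saddle points

## 1. Introduction

Independent component analysis (ICA) seeks to recover independent signals from their linear mixtures. We consider two independent sources $s=[s_1,s_2]^T$ with zero means and $0<E[s_j^4]<\infty$. One observes $x=As$, with $A$ non-singular, and adapts a matrix $W$ to produce $y=Wx=Vs$, where $V=WA$. The sources are separated when $V$ has exactly one non-zero entry in each row and column.

With the nonlinearity $h(y)=[-c_1y_1^3,-c_2y_2^3]^T$, $c_i>0$, the information-theoretic approach [2,3,6] minimizes, up to an additive constant,

$$J(V)=-\ln|\det V|+\tfrac14\sum_{i=1}^2c_iE[y_i^4].\tag{1}$$

Written in terms of $V$, the natural gradient algorithm [2,5] has an *on-line* form and an *averaged* form:

$$V(t+1)=V(t)+\varepsilon(t)f(V(t),s(t)),\qquad f(V,s)=[I+h(y)y^T]V,\tag{2}$$

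$$V(t+1)=V(t)+\varepsilon(t)F(V(t)),\qquad F(V)=E[f(V,s)]=-\nabla J(V)V^TV.\tag{3}$$

The learning rates $\varepsilon(t)>0$ are deterministic. The non-singular zeros of $F$, which are the critical points of $J$, are called *equilibrium points*. Put

$$\rho=\frac{3E[s_1^2]E[s_2^2]}{\sqrt{E[s_1^4]E[s_2^4]}}\in(0,3].\tag{4}$$

The sources are *globally sub-Gaussian* if $\rho>1$ and *globally super-Gaussian* if $\rho<1$. We assume $\rho\ne1$ throughout.

Theorem 23 of Cheung and Xu [6] says that, from a non-singular initial point, the algorithm converges to one of eight separating solutions if $\rho>1$, and to one of eight spurious solutions if $\rho<1$. It specifies neither the rates nor the mode of convergence. Read unconditionally it is false, as Section 4 shows. We prove it for both (2) and (3), with no further assumption on the moments of the sources or on the $c_i$:

- For (3), with small rates of infinite sum, it holds outside a null set of initial points.
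- For (2), with i.i.d. samples and suitably small decreasing rates of infinite sum, it holds with probability as close to one as desired. This is so for almost every initial point, and for every non-singular one when the sources have densities, as they do in [6].

Local stability of separating solutions has been studied in [1,8,13,17]. After whitening, the two-source problem reduces to one rotation angle [7], and Ma, Liu and Xu [12] analyse all local optima of a simplified cost in that setting. There orthogonality is imposed, whereas here it has to be derived. The only proof of the present theorem known to us is that of [6], and ours differs from it in two ways.

First, [6] solves four coupled quartic equations and treats the two families of solutions separately. For the spurious family it needs the characteristic polynomial of a full $4\times4$ Hessian, whose computation is referred to a thesis. We replace all this, and the preliminary study of $J$ along rays, by one change of variables and the inequality $\ell''>-2$ for an explicit function $\ell$ of one variable.

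Second, [6] passes informally from descent to convergence to a minimum. We prove this step, using known ideas. The descent and averaging arguments belong to the theory of stochastic approximation [4,9]. Avoidance of saddle points is usually deduced from stable manifold theorems [10,14] or from excitation by noise [15]. We use instead a quadratic form on the difference of two orbits, in the manner of Lewowicz [11]. Fixing the samples and varying the initial point is also the approach of Qiu et al. [16]. No result of these papers or of [6] is assumed.

Section 2 determines the equilibrium points and their stability. Section 3 proves the convergence theorem, Section 4 gives the examples, and Section 5 concludes.

## 2. Properties of the cost function

### 2.1. The cost function in polar coordinates

Rescaling a source, and inversely the corresponding column of $V$, changes neither $y$ nor $\rho$ and changes $J$ by a constant. We may therefore compute with $E[s_1^4]=E[s_2^4]=1$. Changing the sign of a row preserves $J$, so it suffices to study $\det V>0$.

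By independence and the zero means,

$$E[(s_1\cos\theta+s_2\sin\theta)^4]=\cos^4\theta+2\rho\cos^2\theta\sin^2\theta+\sin^4\theta=\frac{3+\rho}{4}(1+\kappa\cos4\theta),$$

where $\kappa=(1-\rho)/(3+\rho)$, so that $0<|\kappa|\le\frac13$. Denote this quantity by $e^{4\ell(\theta)}$. The function $\ell$ has period $\pi/2$. Write the rows of $V$ as

$$v_i^T=c_i^{-1/4}r_i\,e^{-\ell(\theta_i)}[\cos\theta_i,\ \sin\theta_i],\qquad \theta_1=\varphi-\delta,\quad\theta_2=\varphi+\delta.\tag{5}$$

Then $r_1,r_2>0$, $\delta\in(0,\pi/2)$ and $\varphi$ modulo $2\pi$ are smooth coordinates on $\{\det V>0\}$.

**Lemma 1 (Separation of variables).** *Up to an additive constant,*

$$J=\sum_{i=1}^2\Big(\frac{r_i^4}{4}-\ln r_i\Big)+\Phi(\varphi,\delta),\qquad \Phi=\ell(\varphi-\delta)+\ell(\varphi+\delta)-\ln\sin2\delta.\tag{6}$$

*Every set $\{J\le\lambda\}$ is a compact set of non-singular matrices.*

**Proof.** Substitute $c_iE[y_i^4]=r_i^4$ and $\det V=(c_1c_2)^{-1/4}r_1r_2e^{-\ell(\theta_1)-\ell(\theta_2)}\sin2\delta$ into (1). Every term of (6) is bounded below, and $J\to+\infty$ when some $r_i$ tends to $0$ or $\infty$, or $\delta$ tends to $0$ or $\pi/2$. □

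### 2.2. Convexity in the angle between the rows

**Lemma 2.** *We have $\Phi_{\delta\delta}>0$ everywhere, and $\Phi_\delta=0$ if and only if $\delta=\pi/4$.*

**Proof.** With $u=\kappa\cos4\theta$,

$$\ell''(\theta)=-\frac{4(u+\kappa^2)}{(1+u)^2}>-2,\tag{7}$$

because $(1+u)^2\ge1+2u>2(u+\kappa^2)$. Hence

$$\Phi_{\delta\delta}=\ell''(\varphi-\delta)+\ell''(\varphi+\delta)+\frac{4}{\sin^22\delta}>0.$$

Since $\ell$ has period $\pi/2$, we have $\Phi(\varphi,\pi/2-\delta)=\Phi(\varphi,\delta)$. A smooth strictly convex function that is symmetric about $\pi/4$ has its only critical point there. □

### 2.3. Equilibrium points and their stability

**Lemma 3.** *There are exactly sixteen equilibrium points. In the original scale of the sources they form two groups of eight:*

- *Group A (separating): each row and column has one non-zero entry, $v_{ij}=\pm(c_iE[s_j^4])^{-1/4}$.*
- *Group B (spurious): $v_{ij}=\pm\big(2(1+\rho)c_iE[s_j^4]\big)^{-1/4}$ for all $i,j$, the product of the four signs being $-1$.*

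*The Hessian of $J$ is non-singular at each of them. If $\rho>1$, Group A consists of local minima and Group B of saddle points. If $\rho<1$, the roles are exchanged.*

**Proof.** By Lemmas 1 and 2, the derivatives in $r_1,r_2,\delta$ vanish exactly when $r_1=r_2=1$ and $\delta=\pi/4$. For $\delta=\pi/4$, periodicity gives $\Phi=2\ell(\theta_1)$, which is stationary exactly when $\sin4\theta_1=0$. By (5), the values $\cos4\theta_1=1$ and $\cos4\theta_1=-1$ give the points of Group A and Group B, respectively, that have positive determinant. Changing the sign of a row gives the others.

As $\Phi_\delta$ vanishes identically on $\delta=\pi/4$, so does $\Phi_{\varphi\delta}$. The Hessian at an equilibrium point, in the coordinates $(r_1,r_2,\delta,\varphi)$, is therefore

$$\operatorname{diag}\Big(4,\ 4,\ \Phi_{\delta\delta},\ -\frac{8u}{1+u}\Big),$$

by (7), with $u=\kappa$ on Group A and $u=-\kappa$ on Group B. The first three entries are positive, and $\kappa<0$ exactly when $\rho>1$. □

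These groups are Solutions A1–A8 and B1–B8 of [6].

## 3. Global convergence analysis

We identify $2\times2$ matrices with $\mathbb R^4$, with Euclidean norm $|\cdot|$ and Lebesgue measure. Fix $\lambda$ above all critical values of $J$, put $K=\{J\le\lambda\}$, and let $\Omega$ be a closed ball containing $K$ in its interior. Constants may depend on $\lambda$, $\Omega$, the $c_i$ and the law of $s$.

To handle both algorithms together, consider

$$V_{n+1}=V_n+\tau_nF_n(V_n),\qquad V_0\in K,\tag{8}$$

where the maps $F_n$ are smooth and $e_n=\|F_n-F\|_{C^1(\Omega)}$. We assume

$$0<\tau_n\le\eta,\qquad\sum_n\tau_n=\infty,\qquad e_n\le\eta,\qquad e_n\to0.\tag{9}$$

The averaged algorithm is the case $e_n=0$, and needs only Sections 3.1 and 3.2.

### 3.1. Convergence to an equilibrium point

**Lemma 4.** *If $\eta$ is small enough, every orbit of (8) stays in $K$ and converges to an equilibrium point.*

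**Proof.** On $K$ the matrix $V^TV$ is uniformly positive definite. By (3), $\langle\nabla J,F\rangle\le-4a|F|^2$ and $|\nabla J|=O(|F|)$ on $K$, for some $a>0$. For small $\eta$ and $V_n\in K$, Taylor's formula then gives, with a constant $b$,

$$J(V_{n+1})-J(V_n)\le\tau_n\big(-2a|F(V_n)|^2+be_n^2\big).\tag{10}$$

Let $\mu\le\lambda$ be a non-critical value, and choose $d>0$ with $|F|\ge d$ on $\{\mu-d\le J\le\mu\}$. When $e_n$ is small, (10) shows that $J$ decreases at a step from this set, and increases by less than $d$ at any step from $K$. Thus $J(V_n)\le\mu$ implies $J(V_{n+1})\le\mu$. Taking $\mu=\lambda$ keeps the orbit in $K$. Also $J(V_n)$ converges, since otherwise we could choose $\mu$ strictly between its lower and upper limits.

Fix $r>0$. For all large $n$ with $|F(V_n)|\ge r$, (10) gives

$$J(V_n)-J(V_{n+1})\ge a\tau_n|F(V_n)|^2\ge\tfrac12ar\,|V_{n+1}-V_n|.$$

By the first inequality and $\sum\tau_n=\infty$, there is a first $n'\ge n$ with $|F(V_{n'})|<r$. By the second, $|V_{n'}-V_n|\le\frac{2}{ar}(J(V_n)-J(V_{n'}))\to0$. As $r$ is arbitrary, $F(V_n)\to0$. So $V_n$ approaches the finite set of equilibrium points with steps tending to zero, and converges to one of them. □

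### 3.2. Avoidance of saddle points

**Lemma 5.** *If $\eta$ is small enough, the points $V_0\in K$ whose orbits under (8) converge to a saddle point form a null set.*

**Proof.** Let $V^*$ be a saddle point, $H$ the Hessian of $J$ there, and $Q(X)=\langle X,HX\rangle$. Choose $X_0$ with $Q(X_0)<0$. By (3), the derivative of $F$ at $V^*$ is $-PH$, where $P:X\mapsto XV^{*T}V^*$ is positive definite.

Let $U\subset\Omega$ be a ball of radius $\omega$ about $V^*$. The difference $D_n$ of two orbits in $U$ satisfies $D_{n+1}=D_n-\tau_nPHD_n+O(\tau_n(\omega+\eta)|D_n|)$. Hence

$$Q(D_{n+1})-Q(D_n)=-2\tau_n\langle HD_n,PHD_n\rangle+O\big(\tau_n(\omega+\eta)|D_n|^2\big)\le0$$

for small $\omega$ and $\eta$, because $H$ is non-singular.

Let $S_N$ be the Borel set of points whose orbits, started at time $N$, stay in $U$ and tend to $V^*$. For two such orbits $Q(D_n)$ decreases to $0$, so $Q(D_N)\ge0$. Thus every line parallel to $X_0$ meets $S_N$ at most once, and $S_N$ is null by Fubini's theorem.

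An orbit converging to $V^*$ has $V_N\in S_N$ for some $N$. For small $\eta$ each step of (8) is bi-Lipschitz on $\Omega$, so the corresponding points $V_0\in K$ form a countable union of null sets. □

### 3.3. Reduction of the on-line algorithm

Let the samples $s(t)$ be independent copies of $s$, let $\sum\varepsilon(t)=\infty$, and suppose that

$$\sigma=\sum_{t\ge0}E\big[\min\{\varepsilon(t)|s|^4,\ \varepsilon(t)^2|s|^8\}\big]\tag{11}$$

is finite. This forces $\varepsilon(t)\to0$, and $\sup_t\varepsilon(t)\to0$ as $\sigma\to0$. By dominated convergence the summand is $o(\varepsilon(t))$, so rates with infinite sum and arbitrarily small $\sigma$ always exist. If $E|s|^8<\infty$, it suffices that $\sum\varepsilon(t)^2$ be small, the usual condition.

**Lemma 6.** *There is an event $G$, determined by the samples, whose probability tends to one as $\sigma\to0$, and on which the following holds. Algorithm (2) converges to an equilibrium point for every $V(0)\in K$, and to a local minimum for almost every $V(0)\in K$.*

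**Proof.** The map $f(V,s)$ is polynomial in $V$ and affine in the vector $m(s)$ of the five quartic monomials in $s$. Put

$$R(t)=\sum_{k\ge t}\varepsilon(k)\big(m(s(k))-E[m(s)]\big),\qquad\beta(t)=\sup_{k\ge t}\big(|R(k)|+\varepsilon(k)\big).$$

Split each $\varepsilon(k)m(s(k))$ according to whether $\varepsilon(k)|s(k)|^4\le1$, and centre both parts. The first parts have total variance $O(\sigma)$, and the second have total expected norm $O(\sigma)$. By the inequalities of Kolmogorov and Markov, the series converges and $\beta(t)\to0$ almost surely, and $\beta(0)\to0$ in probability as $\sigma\to0$. Let $G$ be the event that $\beta(t)\to0$ and $\beta(0)\le\beta_0$, for a small constant $\beta_0$.

Fix samples in $G$ and cut time into consecutive blocks. If the $n$th block starts at $t$, put $\beta=\beta(t)$ and end the block as soon as the sum $\tau_n$ of its rates reaches $\sqrt\beta$. Then $\sqrt\beta\le\tau_n\le2\sqrt\beta$. Write $g_k=\varepsilon(k)f(\cdot,s(k))$. A block sum of the series is a difference of two tails, and $|s|^4$ is linear in $m(s)$. So, summing over the block,

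$$\sum g_k=\tau_nF+O(\beta),\qquad\sum\|g_k\|=O(\sqrt\beta),$$

in the $C^2$ norm on a fixed ball larger than $\Omega$.

By the second estimate and the chain rule, every partial composition $T_k$ of the steps $\mathrm{id}+g_j$ preceding $k$ in the block is within $O(\sqrt\beta)$ of the identity in $C^1(\Omega)$. The whole block therefore acts as

$$\mathrm{id}+\sum g_k\circ T_k=\mathrm{id}+\sum g_k+O(\beta)=\mathrm{id}+\tau_nF+O(\beta)\quad\text{in }C^1(\Omega).$$

This is (8) with $e_n=O(\sqrt\beta)$, and (9) holds if $\beta_0$ is small. Lemmas 4 and 5 apply at the ends of the blocks, and the motion within a block is $O(\sqrt\beta)\to0$. □

**Lemma 7.** *If the sources have densities and $V(0)$ is non-singular, then $V(2)$ in (2) has a density.*

**Proof.** We have $V(2)=M_1(y')M_0(y)V(0)$, where $M_t(y)=(1+\varepsilon(t))I+\varepsilon(t)h(y)y^T$, $y=V(0)s(0)$ and $y'=V(1)s(1)$. Take $y=[z,0]^T$ and $y'=[0,z]^T$ with $z\ne0$ small. Both $M_t$ are then diagonal and invertible, and $(y,y')$ are local coordinates for $(s(0),s(1))$.

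Varying $y$ changes the first row of $M_0$ freely to first order and fixes the second. Varying $y'$ does the reverse for $M_1$. So the polynomial map $(s(0),s(1))\mapsto V(2)$ has non-zero Jacobian at this point, and hence almost everywhere. Being a local diffeomorphism off a null set, it pulls null sets back to null sets. □

### 3.4. The global convergence theorem

**Theorem 8.** *Let $s_1,s_2$ be independent, with zero means and $0<E[s_j^4]<\infty$, and let $c_1,c_2>0$ and $\rho\ne1$. Let $\mathcal M$ be Group A if $\rho>1$ and Group B if $\rho<1$. Let $\mathcal K$ be any compact set of non-singular matrices, and let the rates be positive and deterministic, with $\sum\varepsilon(t)=\infty$.*

(a) *There is $\eta>0$ such that, if $\sup_t\varepsilon(t)\le\eta$, the averaged algorithm (3) converges to an equilibrium point for every $V(0)\in\mathcal K$. The limit lies in $\mathcal M$ for almost every $V(0)\in\mathcal K$. Constant rates are allowed.*

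(b) *Let the samples be i.i.d. and let $p<1$. There is $\sigma_0>0$ such that, if $\sigma\le\sigma_0$ in (11), the on-line algorithm (2) converges to a point of $\mathcal M$ with probability at least $p$, for almost every $V(0)\in\mathcal K$. If the sources have densities, this holds for every $V(0)\in\mathcal K$.*

**Proof.** Choose $\lambda>\max_{\mathcal K}J$, so that $\mathcal K$ lies in the interior of $K$. By Lemma 3, $\mathcal M$ is the set of local minima. Part (a) is Lemmas 4 and 5 with $F_n=F$.

By Lemma 6 and Fubini's theorem, for almost every $V(0)\in K$ algorithm (2) converges to a point of $\mathcal M$ with probability at least $\Pr(G)$. This is the first claim of (b).

For the second, apply this statement to the algorithm started at time $2$. By Lemma 7, $V(2)$ almost surely misses the exceptional null set, and it is independent of the later samples. Finally, $\Pr(V(2)\in K)\to1$ as $\sigma\to0$, uniformly over $V(0)\in\mathcal K$, since $\varepsilon(0)$ and $\varepsilon(1)$ tend to zero. □

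## 4. Demonstration by examples

The following examples explain the qualifications in Theorem 8.

### 4.1. The averaged algorithm

Started at a saddle point, (3) never moves, so the null set in (a) cannot be removed. The bound on the rates must also depend on $\mathcal K$. With $c_i=E[s_j^4]=1$ and $V(0)=(1+1/\varepsilon(0))^{1/4}I$, the first step gives $V(1)=0$, where the algorithm remains.

### 4.2. The on-line algorithm

*Constant rates.* The matrix $I+h(y)y^T$ fixes every vector orthogonal to $y$, so its norm is at least one. A step of (2) thus has length at least $\varepsilon(t)$ times the smallest singular value of $V(t)$. Convergence to a non-singular matrix therefore requires $\varepsilon(t)\to0$.

*Sources without densities.* Let the sources take the values $\pm1$ with equal probabilities, so that $\rho=3$, and start in Group B. One row is a multiple of $[1,1]$ and the other of $[1,-1]$, so $y_1y_2=0$ for every sample. Each step merely rescales the rows, and the sources are never separated, whatever the rates.

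*Probability one.* Take Laplace sources and $\varepsilon(t)=\varepsilon(0)/(t+1)$, with any $0<\varepsilon(0)\le1$. Put $N=|V(t)|$. Given $V(t)$, we have $|y|\ge N^{1/2}$ and $|s(t)|\le N^{1/4}$ except with probability $O(N^{-1/2})$, because the densities are bounded and the fourth moments finite. On this event, for a constant $c>0$,

$$|h(y)y^TV(t)|=|h(y)|\,|V(t)^Ty|\ge c\,\frac{|y|^5}{|s(t)|}\ge cN^{9/4}.$$

Hence $|V(t+1)|\ge N^2$ whenever $N\ge C\varepsilon(t)^{-4}$, for a large constant $C$, and this condition then persists. A large first sample makes $|V(1)|$ so large that the condition holds and the failure probabilities sum to less than one. So the algorithm diverges with positive probability, and $p=1$ is impossible in (b).

## 5. Conclusions

For two channels and cubic nonlinearity, convexity and symmetry force the rows of every equilibrium point to be orthogonal, once the fourth moments of the sources are normalized. The cost then reduces to a constant plus $\frac12\ln(1+\kappa\cos4\theta)$. Its critical points are the two groups of solutions, and the sign of $\kappa$ decides which group is stable. Elementary estimates turn this description into the theorem of Cheung and Xu for both forms of the algorithm, under the conditions on rates and initial points stated in Theorem 8.
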